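# Stationarity Analysis of Stochastic Gradient Langevin Dynamics: Gaussian Tails Suffice Only in Dimensions One and Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient Langevin dynamics (SGLD) with a small constant stepsize is expected to have a stationary distribution near the Bayesian posterior. We ask whether light posterior tails guarantee this, and find that the answer depends on the dimension. Suppose that the log posterior has a Lipschitz gradient, the tails are Gaussian, and the minibatch noise grows sublinearly. First, in dimensions one and two, a stationary distribution exists for all small stepsizes and converges to the posterior, with first-order error in the smooth case. No dissipativity or functional inequality is needed. Second, in every higher dimension, there is a smooth posterior satisfying the same conditions on which SGLD tends to infinity almost surely for all small stepsizes, even with exact gradients. The positive result also fails under any subquadratic growth condition, and under noise of linear growth.

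## 1. Introduction

SGLD (Welling & Teh, 2011) samples a posterior by adding Gaussian noise to minibatch gradient steps. It is often run for a long time with a fixed stepsize, so its stationary distribution determines what it computes.

Sato and Nakagawa (2014) studied this setting in one dimension. They sent the stepsize to zero, obtained the Fokker-Planck equation of the Langevin diffusion, and inferred that the stationary distribution of SGLD approaches the posterior. They regarded higher dimensions as a routine extension. Their argument takes the small-stepsize limit before the long-time limit, and it presumes that SGLD has a stationary distribution. Apart from smoothness, its only condition on the posterior is that the negative log density grows at infinity. This suggests a question: **how fast must it grow for the conclusion to be true?**

Later analyses assume more than growth. One group requires an inward-pointing gradient, a Lyapunov function or contraction (Mattingly et al., 2002; Vollmer et al., 2016; Durmus & Moulines, 2017; Raginsky et al., 2017; Brosse et al., 2018). This includes recent work (Paulin & Whalley, 2026; Ye et al., 2026). Another group requires a log-Sobolev or Poincaré inequality (Vempala & Wibisono, 2019; Das et al., 2023). Weak Poincaré inequalities cover more posteriors, but give bounds for finite runs (Mousavi-Hosseini et al., 2023).

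On the negative side, Roberts and Tweedie (1996) showed that the full-gradient algorithm can be transient when the gradient is superlinear or the stepsize is too large. Roberts et al. (1998) showed that small roundoff errors can make a Markov chain transient. We know of no earlier existence theorem based only on smoothness and tails. Nor do we know of an example of transience at small stepsizes with a Lipschitz gradient and Gaussian tails.

**Contributions:** We answer the question in every dimension $d$.

(1) For $d\le2$, quadratic growth suffices. For smooth posteriors, the stationary weak error is of first order in the stepsize.

(2) For $d\ge3$, quadratic growth does not suffice. A Lipschitz gradient permits nothing faster.

(3) No subquadratic growth condition suffices, even for $d=1$.

The critical dimension is that of Sard's theorem for functions with a Lipschitz gradient.

## 2. Stochastic Gradient Langevin Dynamics

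Let $\pi\propto e^{-U}$ be a posterior on $\mathbb R^d$. SGLD with stepsize $\epsilon$ is the Markov chain

$$\theta_{k+1}=\theta_k-\epsilon\nabla U(\theta_k)+\epsilon\,\xi(\theta_k,\mathcal S_k)+\sqrt{2\epsilon}\,Z_k. \tag{1}$$

The minibatches $\mathcal S_k$ are i.i.d. and independent of the i.i.d. standard Gaussian vectors $Z_k$. The measurable function $\xi$ is the error of the minibatch gradient, and $\xi=0$ gives the full-gradient algorithm. We write $P$ for the transition operator and $\mathcal L=\Delta-\nabla U\cdot\nabla$ for the generator of the Langevin diffusion.

**Assumption 1.** *There are $c_0,K>0$ and a nondecreasing function $\sigma(r)=o(r)$ such that the following hold.*

*Lipschitz condition: $\nabla U$ is $K$-Lipschitz, and $|U(0)|+|\nabla U(0)|\le K$.*

*Tail condition: $U(x)\ge c_0|x|^2-K$.*

*Noise condition: $\mathbb E\,\xi(x,\mathcal S)=0$ and $|\xi(x,\mathcal S)|\le\sigma(|x|)$.*

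The noise condition holds whenever each log likelihood is Lipschitz, as in logistic regression.

We call a function *regular* if it is $C^\infty$ and each of its derivatives of order at least two is bounded. We call (1) *transient* if $|\theta_k|\to\infty$ almost surely from every starting point. A transient chain has no stationary distribution. Positive constants $c,C$ may change from line to line.

## 3. Review of Large Deviations and Ergodicity

Let $R_n\to\infty$. Random elements $X_n$ of a Polish space obey the large deviation principle (LDP) with rate $I$ if $I\ge0$ has compact sublevel sets and, for every Borel set $A$, all limit points of $-R_n^{-2}\log\mathbb P(X_n\in A)$ lie between $\inf_{\bar A}I$ and $\inf_{A^\circ}I$. They are *exponentially tight* if, for each $M$, some compact set is missed with probability at most $e^{-MR_n^2}$ for all large $n$.

**Theorem 1** (Dembo & Zeitouni, 1998, Sections 4.1, 4.2 and 5.2)**.**

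*(a) An exponentially tight sequence has a subsequence obeying an LDP. The rate is unique and has minimum zero.*

*(b) For a Brownian motion $W$ on $[0,T]$, the sequence $W/R_n$ is exponentially tight and has rate $\frac12\int_0^T|\dot\omega|^2$.*

*(c) Rates of independent exponentially tight sequences add. The rate of a continuous image is the infimum over preimages. An LDP is preserved by a perturbation that exceeds each fixed $\delta>0$ with probability $o(e^{-MR_n^2})$ for every $M$.*

Under Assumption 1, the transition density of (1) has a positive lower bound on each bounded subset of $\mathbb R^d\times\mathbb R^d$. The following standard results therefore apply.

**Theorem 2.** *Suppose that Assumption 1 holds.*

*(a) If a continuous $f\ge0$ tends to infinity and $Pf\le f/2+C$, there is a stationary distribution that integrates $f$ (Meyn & Tweedie, 2009, Chapters 14 and 15).*

*(b) A stationary distribution, if it exists, is unique and is the total variation limit of the chain from every starting point (Tierney, 1994, Theorem 1 and Corollary 1).*

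*(c) A probability measure $q$ with $q(\mathcal Lf)=0$ for all $f\in C_c^\infty$ is invariant for the diffusion, and so equals $\pi$ (Ethier & Kurtz, 1986, Theorem 4.9.17).*

## 4. Analysis of Stationarity by using Large Deviations

### 4.1. Existence and Weak Error

**Theorem 3** (Stationary distribution)**.** *Let $d\le2$ and $0<\alpha<1$, and suppose that Assumption 1 holds. There are $\epsilon_0,C>0$, depending only on $\alpha,c_0,K,\sigma$, with the following property. For $\epsilon\le\epsilon_0$, the chain converges in total variation, from every starting point, to a unique stationary distribution $q_\epsilon$, and*

$$\int e^{\alpha U}dq_\epsilon\le C. \tag{2}$$

*As $\epsilon\to0$, $q_\epsilon(h)\to\pi(h)$ for every continuous $h=O(e^{\alpha U})$.*

Appendix A contains the proof. The range of $\alpha$ is exactly the range in which $\pi$ itself integrates $e^{\alpha U}$. This precision gives a rate.

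**Theorem 4** (Stationary weak error)**.** *In the setting of Theorem 3, let $U\in C^4$ have bounded derivatives of orders two to four. Let $h\in C^3$ and its derivatives have polynomial growth. Then*

$$|q_\epsilon(h)-\pi(h)|=O(\epsilon).$$

Appendix B contains the proof. Both theorems apply, for example, to a smooth potential equal to $|x|^2(2+\sin(10\log|x|))$ for large $|x|$. Its wells have unbounded depth, so it satisfies neither dissipativity nor a Poincaré inequality.

### 4.2. Role of the Dimension

At distance $R$ from the origin, the chain looks like a Langevin process at temperature $R^{-2}$ in the potential $U(R\,\cdot)/R^2$. Stationary distributions at low temperature are the subject of Freidlin and Wentzell (1998) and, for stochastic gradient descent, Azizian et al. (2024). Their analyses assume finitely many critical components. Here the rescaled potentials can have arbitrary critical sets, which we control with the next lemma. It is a version of the borderline Sard theorem of Bates (1993). Fathi et al. (2009) proved related statements for Hamilton-Jacobi equations.

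**Lemma 1.** *Let $d\le2$, let $\nabla V$ be Lipschitz, and suppose that*

$$|g(x)-g(y)|\le2|x-y|\max_{[x,y]}|\nabla V|\quad\text{for all }x,y. \tag{3}$$

*Then $g$ maps the critical set of $V$ to a Lebesgue null set.*

*Proof.* Let $E$ be a compact set of critical points. Summing over the dyadic cubes $Q$ of side $\delta$ that meet $E$, put $\varphi_\delta=\sum_Q\delta^{-1}(\max_Q|\nabla V|)\mathbf 1_Q$. These functions are uniformly bounded and supported in a fixed ball. By (3),

$$|g(E)|\le\sum_Q\operatorname{osc}_Qg\le C\delta^{2-d}\int\varphi_\delta.$$

Off $E$, $\varphi_\delta$ is eventually zero. At almost every point of $E$, the Lipschitz map $\nabla V$ is differentiable with derivative zero, so $\varphi_\delta\to0$ there too. Dominated convergence finishes the proof. ∎

## 5. Review of Whitney's Example and Ratchets

Whitney (1935) constructed functions that increase along an arc of critical points. Norton (1989) related such examples to the fractal dimension of the arc. An arc of dimension greater than two, for which there is room in $\mathbb R^3$, can carry such a function with a Lipschitz gradient. We use a large-scale version of this idea, together with the following tool.

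**Theorem 5** (Whitney partition; Stein, 1970, Chapter VI)**.** *The complement of a nonempty closed set $E\subset\mathbb R^d$ has a smooth nonnegative partition of unity $\{\varphi_Q\}$ with bounded overlap, indexed by cubes with centers $x_Q$ and sides $\ell_Q$. On the support of $\varphi_Q$, we have $\operatorname{dist}(x,E)\asymp\ell_Q$, $|x-x_Q|\le C\ell_Q$ and $|\nabla^k\varphi_Q|\le C_k\ell_Q^{-k}$.*

A *ratchet* is a periodic system that moves in one direction although its mean force is zero. Büttiker (1987) and Landauer (1988) showed that a position-dependent temperature can have this effect. Minibatch noise acts as such a temperature.

## 6. Analysis of Transience by using Ratchets

Discretization alone also produces a ratchet. The following lemma covers both mechanisms.

**Lemma 2.** *Let $u(s)=\sin s+\frac12\sin2s$ and $\lambda\in\{0,1\}$. Let $\varsigma$ be a fair sign and $Z$ an independent standard Gaussian. For every sufficiently small $\epsilon$, there are $v>0$ and a smooth $h$, with $h(0)=0$ and $h'$ positive and periodic, such that*

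$$\mathbb E\,h\big(s-\epsilon u'(s)+\epsilon\lambda\varsigma u''(s)+\sqrt{2\epsilon}Z\big)\ge h(s)+v\quad\text{for all }s. \tag{4}$$

We place this ratchet in a tunnel along a fractal curve. The tunnel is so long that its floor rises like $|x|^2$ while its slope tends to zero. Far enough out, the ratchet overcomes the slope.

**Theorem 6** (Transience)**.** *For every $d\ge3$, there are a regular $U$ satisfying the tail condition and a smooth $F$, bounded with all its derivatives, such that (1) is transient for all sufficiently small $\epsilon$. This holds both for $\xi=0$ and for $\xi=\varsigma\nabla F$ with a fair sign $\varsigma$.*

Appendix C proves the lemma and the theorem. Both cases satisfy Assumption 1. They correspond to batch sizes two and one for the prior $e^{-U}$ and two observations with likelihoods proportional to $e^{\pm F/2}$. The limiting diffusion converges to $\pi$, so the limits $\epsilon\to0$ and $k\to\infty$ do not commute.

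Our last result concerns the other hypotheses of Theorem 3.

**Theorem 7** (Tails and noise)**.** *Let $d=1$.*

*(a) For every $\Psi(r)=o(r^2)$, there is a regular $U$, with $e^{-U}$ integrable and $U(x)\ge\Psi(|x|)$ for large $|x|$, such that (1) with $\xi=0$ is transient for all sufficiently small $\epsilon$.*

*(b) There are regular $U_1,U_2$, each satisfying the tail condition, such that SGLD for $U=(U_1+U_2)/2$, using a uniformly chosen $U_i'$ at each step, is transient for all sufficiently small $\epsilon$. Here $|\xi|\le C(1+|x|)$.*

Appendix D contains the proof. In (b), Theorem 3 shows that the full-gradient chain is stable for each of $U$, $U_1$ and $U_2$. The instability is caused by subsampling.

## 7. Conclusion

We determined when growth of the negative log posterior guarantees that constant-stepsize SGLD is correct in the long run.

- In dimensions one and two, Gaussian tails and sublinear noise give a stationary distribution that converges to the posterior, at first order in the smooth case.
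- In higher dimensions, these conditions allow escape to infinity at every small stepsize.
- Subquadratic growth or linear noise allows escape already on the line.

The threshold $\epsilon_0$ in Theorem 3 comes from compactness, and we have no explicit value for it.

## A. Proof of Theorem 3

### A.1. Rescaled Stationary Distributions

**Lemma 3.** *Let $d\le2$, $\epsilon_n\to0$ and $R_n\to\infty$. Let $(U_n,\xi_n)$ satisfy Assumption 1 with common $c_0,K,\sigma$, and let $(\theta^n_k)_{k\ge0}$ be corresponding stationary chains. Suppose that $\theta_0^n/R_n$ is exponentially tight. Along a subsequence, $V_n=R_n^{-2}U_n(R_n\,\cdot)$ converges in $C^1_{\rm loc}$ to a function $V$, and $\theta_0^n/R_n$ obeys the LDP with rate $V$.*

*Proof.* By Arzelà-Ascoli and Theorem 1(a), we may assume that $V_n\to V$ and that the LDP holds with some rate $I$. Then $\nabla V$ is Lipschitz, $V(0)=0$ and $V\ge c_0|x|^2$. Both $V$ and $I$ have minimum zero, so it suffices to show that $g=V-I$ is constant. Let $\mathcal Z$ be the critical set of $V$.

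**Step 1: finite-dimensional distributions.** Put

$$S_T(x,y)=\inf\Big\{\tfrac14\int_0^T|\dot\gamma+\nabla V(\gamma)|^2:\ \gamma(0)=x,\ \gamma(T)=y\Big\}.$$

This is finite, and adding affine functions to paths shows that it is continuous. We claim that the first $m+1$ terms of the stationary sequence $Y_j=\theta^n_{j\lfloor T/\epsilon_n\rfloor}/R_n$ obey the LDP with rate

$$I_m(x_0,\dots,x_m)=I(x_0)+\sum_{j=1}^mS_T(x_{j-1},x_j). \tag{5}$$

Realize $\sqrt{\epsilon_n}Z_k$ as increments of a Brownian motion $W$. Let $\Gamma(x,\omega)$ solve

$$\gamma(t)=x-\int_0^t\nabla V(\gamma)+\sqrt2\,\omega(t).$$

The map $\Gamma$ is continuous. The rescaled drift $-\nabla V_n+R_n^{-1}\xi_n(R_n\,\cdot,\mathcal S)$ has uniformly linear growth. It converges to $-\nabla V$ uniformly on bounded sets and in $\mathcal S$.

Suppose that $(Y_0,W/R_n)$ lies in a fixed compact set. Gronwall's inequality and equicontinuity bound the distance on $[0,mT]$ between the rescaled chain and $\Gamma(Y_0,W/R_n)$ by a deterministic $o(1)$. Exponential tightness and Theorem 1 now give (5).

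**Step 2: properties of the rate.** Stationarity and uniqueness of rates give, for every $T>0$,

$$I(y)=\min_x\{I(x)+S_T(x,y)\}. \tag{6}$$

In particular, $I$ is finite. Traversing $[x,y]$ at any speed $M>\max_{[x,y]}|\nabla V|$ costs at most $M|x-y|$. Hence $I$ is continuous and $g$ satisfies (3).

From now on, take $T=1$ and $S=S_1$. Expanding the square gives

$$S(x,y)=\tfrac12(V(y)-V(x))+\inf_\gamma\tfrac14\int_0^1\big(|\dot\gamma|^2+|\nabla V(\gamma)|^2\big).$$

The last term is symmetric in $x,y$, so

$$V(x)+S(x,y)=V(y)+S(y,x). \tag{7}$$

Let $E$ be compact and disjoint from $\mathcal Z$. Choose $\rho>0$ such that $|\nabla V|\ge\rho$ within distance $\rho$ of $E$. A path starting in $E$ either stays in this neighborhood or moves a distance $\rho$. Therefore

$$\sum_{j=1}^mS(x_{j-1},x_j)\ge\tfrac14m\rho^2-\tfrac12\operatorname{osc}_EV\quad\text{if all }x_j\in E. \tag{8}$$

**Step 3: $g$ is constant on $\mathcal Z$.** Suppose that $a,b\in\mathcal Z$ and $g(a)>g(b)$. Set $\Lambda=I(a)+S(a,b)+1$. The compact set $D=\{I\le\Lambda\}$ contains $a$ and $b$.

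By Lemma 1, $g(\mathcal Z\cap D)$ is compact and null. It therefore misses some interval $[t,t+\delta]\subset(g(b),g(a))$ with $\delta>0$. Choose a grid so fine that each closed cube meeting $\mathcal Z\cap D$ lies in $\{g>t+\delta\}$ or in $\{g<t\}$. Let $A$ and $B$ be the unions of these cubes of the first and second kind, and let $O=(A\cup B)^c$. Then $\bar O\cap D$ contains no critical point.

Define

$$p_{AB}^j=\mathbb P\big((Y_0,\dots,Y_j)\in A\times O^{j-1}\times B\big),$$

and define $p^j_{BA}$ likewise. Crossings from $A$ to $B$ alternate with crossings from $B$ to $A$. The numbers of each that begin in a given time interval differ by at most one. Stationarity therefore gives

$$\sum_{j\ge1}p^j_{AB}=\sum_{j\ge1}p^j_{BA}. \tag{9}$$

By (6), a sequence with $I_m\le\Lambda$ stays in $D$. By (8), we can thus fix $m$ such that $I_m>\Lambda$ on $\bar O^{m+1}$. The terms with $j>m+1$ contribute at most $e^{-(\Lambda-o(1))R_n^2}$ to either side of (9).

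Each product set above lies in the closure of its interior, and $I_j$ is continuous. Hence the sums over $j\le m+1$ have exact exponential rates $\rho_{AB}$ and $\rho_{BA}$, given by the corresponding infima of (5). The pair $(a,b)$ gives $\rho_{AB}\le\Lambda-1$. By (7), $I_j+g(x_0)$ is unchanged when the sequence is reversed. Thus $\rho_{BA}\ge\rho_{AB}+\delta$. The right side of (9) is then exponentially smaller than the left, a contradiction.

**Step 4: $g$ is constant everywhere.** Let $g_0$ be its value on $\mathcal Z$. Equations (6) and (7) give

$$g(y)=\max_x\{g(x)-S(y,x)\},$$

with the same optimizers as in (6).

Starting from $y$, repeatedly choose a minimizer in (6). This sequence stays in $\{I\le I(y)\}$, its reversed steps have total cost at most $I(y)$, and $g$ is nondecreasing along it. By (8), its closure meets $\mathcal Z$. Hence $g(y)\le g_0$.

Next, sample the flow $\dot x=-\nabla V(x)$ from $y$ at integer times. This sequence is bounded and has zero cost, and $g$ is nonincreasing along it. Its closure also meets $\mathcal Z$, so $g(y)\ge g_0$. ∎

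### A.2. A Uniform Tail Bound

Fix $\beta\in(\alpha,1)$. We claim that there are $\epsilon_1,t_1>0$, depending only on $\beta,c_0,K,\sigma$, such that every stationary distribution $q$ with $\epsilon\le\epsilon_1$ and $q(e^{\beta U})<\infty$ satisfies

$$q(U\ge t)\le e^{-\beta t}\quad\text{for }t\ge t_1. \tag{10}$$

Otherwise, take counterexamples $(U_n,\xi_n,q_n)$ with $\epsilon_n\le1/n$ that violate the inequality at some $t\ge n$. The function $e^{\beta t}q_n(U_n\ge t)$ is left-continuous and tends to zero. There is thus a largest $t=R_n^2\ge n$ at which it is at least one. With $X_n=\theta_0^n/R_n$,

$$\mathbb P(V_n(X_n)\ge1)\ge e^{-\beta R_n^2},\qquad \mathbb P(V_n(X_n)\ge t)\le e^{-\beta tR_n^2}\quad(t>1).$$

The second inequality gives exponential tightness, so Lemma 3 applies. For $\beta<\beta'<1$, we eventually have $\{V_n\ge1\}\subset\{V\ge\beta'\}$ along the subsequence. The latter set has probability at most $e^{-(\beta'-o(1))R_n^2}$, which contradicts the first inequality.

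### A.3. Existence and Convergence

Take a smooth cutoff $0\le\chi\le1$ equal to one on the unit ball and zero outside the ball of radius two. For $N\ge1$, put

$$U^N(x)=\chi(x/N)U(x)+(1-\chi(x/N))|x|^2/2.$$

Since $|U|\le CN^2$ and $|\nabla U|\le CN$ on $\{|x|\le2N\}$, the pairs $(U^N,\xi)$ satisfy Assumption 1 with constants independent of $N$.

Let $P^N$ be their transition operators and let $f=e^{\beta|x|^2/2}$. For fixed $\epsilon<2(1-\beta)$, a Gaussian integral gives

$$\log P^Nf(x)=\frac{\beta|x|^2}{2}\left(\frac{(1-\epsilon)^2}{1-2\beta\epsilon}+o(1)\right)\quad\text{as }|x|\to\infty,$$

and the fraction in parentheses is less than one. Theorem 2(a) gives a stationary $q^N$ that integrates $e^{\beta U^N}$. For small $\epsilon$, (10) then yields $q^N(e^{\alpha U^N})\le C$, uniformly in $N$ and $\epsilon$.

Fix such an $\epsilon$. The $q^N$ are tight. They are mixtures of Gaussians with covariance $2\epsilon\,\mathrm{Id}$, so their densities are uniformly bounded and equicontinuous. A subsequence therefore converges in total variation to a probability measure $q_\epsilon$. Since $P^N(x,\cdot)=P(x,\cdot)$ for $|x|<N$, this limit is stationary for $P$. Fatou's lemma gives (2), and Theorem 2(b) gives uniqueness and convergence of the chain.

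Finally, for $f\in C_c^\infty$, Taylor's formula and unbiasedness give

$$|Pf-f-\epsilon\mathcal Lf|\le C\epsilon^{3/2}(1+|x|^3).$$

Integrate against $q_\epsilon$. By (2) and Theorem 2(c), $q_\epsilon\to\pi$ weakly. Applying (2) with a larger exponent gives uniform integrability of $e^{\alpha U}$. ∎

## B. Proof of Theorem 4

We use the Poisson equation, following Mattingly et al. (2010). Its solution can be very large here, so we bound only its derivatives. Assume $\pi(h)=0$.

**Decomposition.** Take a smooth partition of unity $(\chi_n)_{n\ge0}$ with $\chi_n$ supported in $\{n-1\le|x|\le n+1\}$. Take a smooth $\zeta$ supported in the unit ball with $\pi(\zeta)=1$, and put $h_n=\chi_nh-\pi(\chi_nh)\zeta$. Then

$$\pi(h_n)=0,\qquad\|h_n\|_{L^2(\pi)}\le Ce^{-c_1n^2},\qquad\sum_nh_n=h\ \text{ in }C^3_{\rm loc}.$$

Let $\mathcal H$ be the Hilbert space of $f\in H^1_{\rm loc}$ with $\nabla f\in L^2(\pi)$, modulo constants. On the ball of radius $n+1$, $U$ oscillates by $O(1+n^2)$. The Poincaré inequality on this ball shows that $f\mapsto\pi(h_nf)$ has norm at most $Ce^{C_1n^2}$ on $\mathcal H$. There is thus $\phi_n\in\mathcal H$ with

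$$\pi(\nabla\phi_n\cdot\nabla f)=-\pi(h_nf)\quad(f\in\mathcal H),\qquad\|\nabla\phi_n\|_{L^2(\pi)}\le Ce^{C_1n^2}. \tag{11}$$

In particular, $\mathcal L\phi_n=h_n$.

**Local bounds.** Fix $x$ and let $B$ be the ball around $x$ of radius $(1+|x|)^{-1}$. On $B$ we have $|U-U(x)|\le C$. Let $m_n$ be a Lebesgue median of $\phi_n$ on $B$. From (11),

$$\int_B|\phi_n-m_n|\le Ce^{U(x)/2+C_1n^2}. \tag{12}$$

For a second bound, test (11) with the truncation $f$ of $\phi_n-m_n$ at $\pm t$. This gives $\int_B|\nabla f|^2\le Mt$, where $M=Ce^{U(x)-c_1n^2}$. Since $f$ has median zero, the Sobolev-Poincaré inequality gives $\|f\|_{L^4(B)}^2\le CMt$. Hence the subset of $B$ where $|\phi_n-m_n|\ge t$ has measure at most $\min(|B|,CM^2/t^2)$. Integrating in $t$,

$$\int_B|\phi_n-m_n|\le Ce^{U(x)-c_1n^2}. \tag{13}$$

A geometric mean of (12) and (13), with a small weight on (12), is summable in $n$. Its sum is at most $Ce^{\alpha_0U(x)}$ for some $\alpha_0<1$.

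After rescaling $B$ to a unit ball, the coefficients of $\mathcal L$ are uniformly bounded in $C^3$. Local boundedness and interior Schauder estimates (Gilbarg & Trudinger, 2001, Chapters 6 and 9) give, for $1\le k\le4$,

$$|\nabla^k\phi(x)|\le C(1+|x|)^C\Big(\inf_m\|\phi-m\|_{L^1(B)}+\|\mathcal L\phi\|_{C^3(B)}\Big).$$

Apply this to finite sums of the $\phi_n$. The series converges, modulo constants, to a $C^4$ function $\phi$ such that, for some $\alpha_1<1$,

$$\mathcal L\phi=h,\qquad|\nabla^k\phi|\le Ce^{\alpha_1U}\quad(1\le k\le4).$$

**One step.** Let $\theta_0=x$. On the segment $[x,\theta_1]$,

$$U\le U(x)+C\sqrt\epsilon\,(1+|x|^2+|Z_0|^2).$$

The increment has mean $-\epsilon\nabla U(x)$. Up to errors $O(\epsilon^2(1+|x|^4))$, its second moment is $2\epsilon\,\mathrm{Id}$ and its third and fourth moments vanish. Fix $\alpha\in(\alpha_1,1)$. For small $\epsilon$, Taylor's formula gives

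$$|P\phi(x)-\phi(x)-\epsilon h(x)|\le C\epsilon^2e^{\alpha U(x)},\qquad\mathbb E|\phi(\theta_1)-\phi(x)|\le Ce^{\alpha U(x)}.$$

Now let $\theta_0\sim q_\epsilon$. By (2), $\phi(\theta_1)-\phi(\theta_0)$ is integrable. It has mean zero, as one sees by truncating $\phi$ and using stationarity. Hence $|q_\epsilon(h)|\le C\epsilon$. ∎

## C. Proof of Theorem 6

All our examples use the following reduction.

**Lemma 4.** *Let $\nabla U$ and $\xi$ be locally bounded. If $p(x)=\mathbb P_x(|\theta_k|\to\infty)$ is at least $1/2$ on a nonempty open set, then (1) is transient.*

*Proof.* One Gaussian step shows that $p$ has a positive lower bound on each ball. By Lévy's zero-one law, $p(\theta_k)\to0$ almost surely on the event of no escape. On that event some ball is visited infinitely often, so the event is null. ∎

### C.1. Proof of Lemma 2

Write $b=u'=\cos s+\cos2s$, and let $\oint$ denote integration over a period. Then

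$$J:=\oint b\,b'^2=\frac{3\pi}2>0,\qquad\oint b^2b''=-2J,\qquad\oint bb'''=0.$$

First let $\lambda=0$. For smooth $h$ with periodic derivative, the left side of (4) is $h+\sum_{n=1}^3\epsilon^nA_nh+O(\epsilon^4)$, uniformly in $s$. Here $A_n=(\partial^2-b\partial)^n/n!$, with $b$ frozen at the point of evaluation. Since $A_1h=e^u(e^{-u}h')'$, the equation $A_1h=G$ with periodic $G$ has a solution with periodic derivative whenever $\oint e^{-u}G=0$.

Take $h_0'=e^u$. Direct differentiation gives

$$e^{-u}A_2h_0=\tfrac12(b''+bb'),$$

$$e^{-u}A_3h_0=\tfrac16\big(b''''+10b'b''+2bb'''+6bb'^2+b^2b''\big).$$

Thus $A_1h_0=0$ and $\oint e^{-u}A_3h_0=2J/3$.

Take $h_1'=e^u\varphi$ with $\varphi=-b'/2-b^2/4$. Then $A_1h_1+A_2h_0=0$, and

$$e^{-u}A_2h_1=\tfrac12\big(\varphi'''+b\varphi''+3b'\varphi'+(b''+bb')\varphi\big).$$

The integral of this expression is $\frac12\oint\varphi(bb'-b'')=-J/2$. We can therefore choose $h_2$ with

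$$A_1h_2+A_2h_1+A_3h_0=v_0:=\frac{J}{6\oint e^{-u}}>0.$$

The function $h=h_0+\epsilon h_1+\epsilon^2h_2$ has expected increment $v_0\epsilon^3+O(\epsilon^4)$, and $h'=e^u+O(\epsilon)$.

For $\lambda=1$, the second-order operator gains the term $\frac12b'^2\partial^2$. This changes $\oint e^{-u}A_2h_0$ from zero to $J/2$. With a new choice of $h_1$, the function $h_0+\epsilon h_1$ has expected increment $3v_0\epsilon^2+O(\epsilon^3)$. In both cases, subtract a constant to get $h(0)=0$. ∎

### C.2. The Curve

It suffices to treat $d=3$, since independent Gaussian coordinates can be appended. We first construct a self-avoiding nearest-neighbor path $z_0=0,z_1,\dots$ in $\mathbb Z^3$ such that

$$|z_i-z_j|\asymp|i-j|^{1/D}\quad\text{for some }D>2. \tag{14}$$

In the cube $Q=\{-7,\dots,7\}^3$, form the following template.

1. Start at $(-7,0,0)$ and step to $(-6,0,0)$.
2. Visit all of $\{-6,\dots,-2\}\times\{0,\dots,6\}^2$, one layer at a time.
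3. Step into the plane $x_1=-1$, take a shortest route to $(-1,0,0)$, and step to the origin.
4. Go straight to the center of any one of the other five faces.

The five versions have the same number $N>245>15^2$ of vertices, and only their endpoints lie on the boundary of $Q$. By rotation, fix a template for each ordered pair of distinct faces.

Refine a self-avoiding path by replacing each vertex $y$ with the template in $15y+Q$ that joins its entry and exit faces. Begin with one vertex, entered and left in the direction $(1,0,0)$. Up to translation, each successive refinement extends the previous one. The result is an infinite path that is a translate of its own refinement.

Its consecutive blocks of $N^n$ vertices lie in cubes of side $15^n$. This gives the upper bound in (14), with $D=\log N/\log15$.

For the lower bound, consider two vertices of a refinement that lie in different cubes at sup-distance one. They must be centers of facing faces, so their cubes are consecutive. After $n-1$ further refinements, nonconsecutive blocks of length $N^n$ are therefore at distance at least $15^{n-1}$. This applies whenever $|i-j|\ge2N^n$. Self-avoidance handles $|i-j|<2N$.

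Interpolate the path linearly, and convolve it with a smooth even probability density supported in $[-\frac1{10},\frac1{10}]$. Call the result $\Gamma(t)$, $t\ge1$. All its derivatives are bounded. Since the path is self-avoiding, (14) gives

$$|\Gamma(t)|\asymp t^{1/D},\qquad|\Gamma(t)-\Gamma(t')|\ge c\min(|t-t'|,|t-t'|^{1/D}).$$

Now set

$$\gamma(t)=|\Gamma(t)|^{D/2-1}\Gamma(t),\qquad w(t)=t^\kappa,\qquad\kappa=\tfrac12-\tfrac1D>0.$$

Then $|\gamma|^2\asymp t$, $|\gamma'|\asymp w$ and $|\gamma^{(k)}|\le C_kw$ for $k\ge1$. The elementary inequality $\big||x|^ax-|y|^ay\big|\ge\frac12\max(|x|,|y|)^a|x-y|$ gives

$$|\gamma(t)-\gamma(t')|\ge cw(t)\min(|t-t'|,1),\qquad|t-t'|\le1+C|\gamma(t)-\gamma(t')|^2. \tag{15}$$

### C.3. The Potential

Let $r(x)$ be the distance to the curve, and let $\gamma(\tau(x))$ be a nearest point. Let $s(x)$ be the arclength up to that point and $e(x)$ the unit tangent there. For a small $\eta>0$, consider the tube

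$$\mathcal T=\{\gamma(t)+y:\ t>2,\ y\perp\gamma'(t),\ |y|<3\eta w(t)\}.$$

For $x=\gamma(t)+y\in\mathcal T$, (15) places every nearest parameter within $C\eta$ of $t$. On this range, $|x-\gamma(\cdot)|^2$ has second derivative at least $cw^2$. Hence $\tau(x)=t$. Applying the implicit function theorem after rescaling space by $w=w(\tau)$, we obtain on $\mathcal T$, for $k\ge1$,

$$|\nabla^k\tau|\le C_kw^{-k},\qquad|\nabla^ks|\le C_kw^{1-k},\qquad|\nabla^k(r^2)|\le C_kw^{2-k}, \tag{16}$$

$$\nabla s=(1+O(r/w))\,e,\qquad\nabla(r^2/2)=y\perp e. \tag{17}$$

Using Theorem 5 for the curve, define

$$U_{\rm in}=\tau+\tfrac12r^2+u(s),\qquad U_{\rm out}=\sum_Q\big(\tau(x_Q)+\ell_Q^2\big)\varphi_Q.$$

Because $|\gamma(t)|^2\asymp t$, each is at least $c|x|^2-C$ on its domain.

If $r(x)\ge1$ and $x\in\operatorname{supp}\varphi_Q$, then (15) gives $|\tau(x_Q)-\tau(x)|\le Cr(x)^2$. Subtracting the constant $\tau(x)$ from the coefficients, we obtain, where $r\ge1$,

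$$|U_{\rm out}-\tau|\le Cr^2,\qquad|\nabla^kU_{\rm out}|\le C_kr^{2-k}\quad(k\ge1).$$

Let $\chi\in[0,1]$ be a smooth function of $r^2/w(\tau)^2$ that equals one for $r\le\eta w$ and zero for $r\ge2\eta w$. Extend it by zero off $\mathcal T$. Then $|\nabla^k\chi|\le C_kw^{-k}$ on $\mathcal T$. Outside a large ball, put

$$U=\chi U_{\rm in}+(1-\chi)U_{\rm out},\qquad F=\chi\,u'(s),$$

and extend both smoothly into the ball.

Outside the ball, $\chi<1$ implies $r\ge1$. Where $\chi$ varies, $U_{\rm in}-U_{\rm out}$ is $O(w^2)$, its gradient is $O(w)$, and its higher derivatives are bounded. Thus $U$ is regular and satisfies the tail condition, and $F$ is bounded with all its derivatives.

### C.4. Escape

Fix $\lambda\in\{0,1\}$ and let $\xi=\lambda\varsigma\nabla F$. Take $\epsilon<1$, $h$ and $v$ as in Lemma 2. Constants below may depend on $\epsilon$. Since $s\asymp\tau^{1+\kappa}$, we have $w\asymp s^{3\nu}$ with $\nu=\kappa/(3+3\kappa)$.

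Start in the open set $\{r<1,\ n<s<n+1\}$, where $n$ is large. Write $s_k,r_k,e_k$ for the coordinates of $\theta_k$, and put

$$\hat s_{k+1}=s_k-\epsilon u'(s_k)+\epsilon\lambda\varsigma_ku''(s_k)+\sqrt{2\epsilon}\,Z_k\cdot e_k.$$

Let $M_k$ be the martingale with increments $h(\hat s_{k+1})-\mathbb E[h(\hat s_{k+1})\mid\theta_k]$, started at zero and stopped when the chain leaves $\mathcal T$. Its increments have bounded conditional variance. By Gaussian tail bounds and Doob's inequality on dyadic blocks, the event

$$|Z_k|\le(n+k)^\nu\quad\text{and}\quad|M_k|\le(n+k)^{3/4}\quad\text{for all }k$$

has probability at least $1/2$ for large $n$. On this event we prove by induction that

$$r_k\le A(n+k)^\nu,\qquad s_k\ge a(n+k),\qquad a=\frac{\min(v,\min h')}{4\max h'}, \tag{18}$$

where $A$ is large and independent of $n$.

Assume (18) up to time $k$. The next step has length $O((n+k)^\nu)$, whereas $w\ge c(n+k)^{3\nu}$. For large $n$, the whole step therefore lies in the region where $U=U_{\rm in}$ and $F=u'(s)$. Measuring the distance to the old nearest point gives

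$$r_{k+1}\le(1-\epsilon)r_k+C\epsilon+\sqrt{2\epsilon}|Z_k|,$$

with $C$ independent of $A$. This preserves the first bound when $A$ is large.

By (16), (17) and Taylor's formula,

$$|s_{k+1}-\hat s_{k+1}|\le C(n+k)^{2\nu}/w\le Cn^{-\nu}.$$

Summing (4) gives

$$h(s_{k+1})\ge n\min h'+(k+1)(v-Cn^{-\nu})-(n+k+1)^{3/4}.$$

This preserves the second bound when $n$ is large.

Thus $s_k\to\infty$ inside the tube, and $|\theta_k|\to\infty$. Lemma 4 completes the proof. ∎

## D. Proof of Theorem 7

### D.1. Subquadratic Growth

The construction uses the fact that the discrete chain climbs a steep barrier more cheaply than a gentle barrier of the same height.

Let $\beta$ be a smooth bijection of $[0,1]$, with $\beta'>0$ in the interior and all derivatives zero at both ends. Put $J_0=\int_0^1\beta'\beta''^2>0$. In this subsection, $u$ is the function of period $p=1+\ell$ equal to $\beta(x)$ on $[0,1]$ and to $\beta(-x/\ell)$ on $[-\ell,0]$. Let $G$ and $M$ be the maxima of $|u'|$ and $|u'''|$ on $[-\ell,0]$. Fix $\ell$ so large that $100GM\le J_0$.

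Take $\epsilon$ small, with $\epsilon\|u''\|_\infty<1$, and define

$$Tx=x-\epsilon u'(x),\quad S(x,y)=\frac{(y-Tx)^2}{4\epsilon},\quad\tilde u=u-\frac\epsilon4u'^2,\quad\delta=\frac{J_0\epsilon^2}{30}.$$

The map $T$ is increasing. The error formula for the trapezoidal rule gives

$$S(x,y)-S(y,x)=\tilde u(y)-\tilde u(x)+\rho,\qquad\rho=\tfrac1{12}u'''(\zeta)(y-x)^3, \tag{19}$$

for some $\zeta$ between $x$ and $y$.

**Cost of moving right.** Take a two-sided sequence in $(0,1)$ with $x_k=Tx_{k+1}$. It increases from $0$ to $1$. By (19) and a Riemann sum,

$$\sum_kS(x_k,x_{k+1})=1+\frac{\epsilon^2}{12}\int_0^1u'''u'^2+o(\epsilon^2)=1-\frac{J_0\epsilon^2}6+o(\epsilon^2)<1-4\delta$$

for small $\epsilon$. Fix such an $\epsilon$.

Following $T$ costs nothing, and a fixed point of $T$ can be left or crossed at arbitrarily small cost. Hence every $x\in[-\ell,p]$ is joined to a point beyond $p$ by a finite sequence of cost less than $1-4\delta$. By compactness, finitely many such sequences suffice, with only their first points varying. Let $m$ bound their lengths.

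**Cost of moving left.** Let $\psi=(1-\delta)\tilde u$ on $[-\ell,0]$, extended by constants on both sides. It decreases strictly on this interval, from $1-\delta$ to $0$. We claim that

$$\psi(y)-\psi(x)\le S(x,y)\quad\text{for all }x,y. \tag{20}$$

Only $x>-\ell$ and $y<0$ need checking. Replacing $x$ by $\min(x,0)$ and then $y$ by $\max(y,-\ell)$ preserves the left side and does not increase the right. So assume $x,y\in[-\ell,0]$, and put $z=y-x$.

If $|z|\ge10\epsilon G$, then $S(x,y)\ge2G|z|$, which suffices because $|\psi'|\le2G$. Otherwise, $|\rho|\le\delta z^2/(4\epsilon)$. Also, $|(y-Tx)+(Ty-x)|\ge|z|$. By (19) and Cauchy-Schwarz,

$$\begin{aligned}S(x,y)-\psi(y)+\psi(x)&=\delta S(x,y)+(1-\delta)(S(y,x)+\rho)\\&\ge(1-\delta)\Big(\frac{\delta z^2}{4\epsilon}+\rho\Big)\ge0.\end{aligned}$$

**The potential.** Choose $\kappa_j\downarrow0$ with $(j+1)^{-1}\le\kappa_j^2\le1$ and, for large $j$, $\kappa_j^2\ge12p^2\sup_{r\ge j}\Psi(r)/r^2$. Starting from $a_0=0$ and $w_0=H_0=1$, set

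$$w_{j+1}=(1+\kappa_j)w_j,\qquad a_{j+1}=a_j+pw_j,\qquad H_{j+1}=H_j+\kappa_jw_j^2.$$

Define an even regular function by

$$U(a_j+w_jx)=H_j+w_j^2\big(u(x)+\kappa_j\beta(x/p)\big),\qquad0\le x\le p.$$

The recursions give $w_j\ge j+1$, $H_j\ge w_j^2/3$, $a_j\ge j$ and $a_{j+1}\le2pw_j/\kappa_j$. Hence $U(x)\ge\kappa_j^2x^2/(12p^2)$ on $[a_j,a_{j+1}]$. This proves the growth and integrability claims.

**Escape.** Write $w=w_j$. In the coordinate $X=(\theta-a_j)/w$, a step of the chain is $X\mapsto T_jX+\sqrt{2\epsilon}Z/w$, where $T_j\to T$ locally uniformly. Choose $-\ell<x_-<x_+<0$ with

$$(1-\delta)\psi(x_-)\ge1-2\delta,\qquad\psi(x_+)<\delta/2.$$

Start at $X_0\ge0$, and let $\tau$ be the exit time from $(x_-,p)$.

Integrate the Gaussian transition densities over small neighborhoods of the sequences found above. For large $j$, from any point of $[x_-,p]$, the chain passes $p$ within $m$ steps with probability at least $e^{-(1-3\delta)w^2}$. Thus $\mathbb E\tau\le me^{(1-3\delta)w^2}$.

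Let $f=e^{(1-\delta)w^2\psi}$. By Laplace's method, uniformly for $x\in[x_-,p]$,

$$w^{-2}\log Pf(x)\longrightarrow\max_y\{(1-\delta)\psi(y)-S(x,y)\}.$$

By (20), the limit is at most $(1-\delta)\psi(x)$. The inequality is strict on $[x_-,x_+]$: equality would force $y=Tx$, whereas $\psi(Tx)<\psi(x)$ there. For large $j$, we thus have $Pf\le f$ on $[x_-,x_+]$ and $Pf\le e^{\delta w^2/2}$ on $[x_+,p]$. Optional stopping gives

$$\mathbb P(X_\tau\le x_-)\le e^{-(1-2\delta)w^2}\big(1+e^{\delta w^2/2}\,\mathbb E\tau\big)\le(m+1)e^{-\delta w^2/2}.$$

So, from $[a_j,\infty)$, the chain reaches $[a_{j+1},\infty)$ without falling below $a_j-\ell w_j$, except with a probability that is summable in $j$. For large $j$, $a_j-\ell w_j\ge a_{j-1}\to\infty$. The strong Markov property and Lemma 4 prove (a). ∎

### D.2. Linear Noise

Choose smooth, even, positive $U_1,U_2$ with $U_i(2x)=4U_i(x)$ for $x\ge1$, such that $U_1'<0$ on $[1,\frac32]$ and $U_2'<0$ on $[\frac32,2]$. Each function makes its required rise inside the other half of $[1,2]$. By scaling, both are regular and satisfy the tail condition.

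For small $\epsilon$, the maps $T_ix=x-\epsilon U_i'(x)$ are increasing. There is $c>0$ such that

$$\max_iT_ix\ge(1+2c\epsilon)x\quad(x\ge1),\qquad\min_iT_i(2^j)\ge(1+2c\epsilon)2^j\quad(j\ge0).$$

Start in $[2^j,\infty)$. While $\sqrt{2\epsilon}|Z_k|\le c\epsilon2^j$, the chain cannot leave this half-line, and each choice of the maximizing index multiplies the state by at least $1+c\epsilon$.

Choose $m$ with $(1+c\epsilon)^m\ge2$. Within $mj$ steps, the chain reaches $[2^{j+1},\infty)$ without leaving $[2^j,\infty)$, except with probability at most

$$(1-2^{-m})^j+2mj\exp(-c^2\epsilon4^{j-1}).$$

This is summable in $j$. The strong Markov property and Lemma 4 prove (b). ∎
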